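# How much separation does dataset consistency of *k*-means need? A necessary gap and sharp thresholds for two Gaussian clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg's consistency axiom asks that a clustering survive when distances inside clusters shrink and distances between clusters grow. As *k*-means violates it, Kłopotek and Kłopotek proposed to require it only on suitable datasets, and showed that wide gaps suffice. We study how far the separation can be lowered. For $n$ points from two equally large Gaussian clusters with identity covariance in $\mathbb R^m$, the sharp threshold for the distance between the means is $\sqrt{2\ln n}+\sqrt{2\ln n+m}$, however $m$ depends on $n$. It is the same whether the transformed distances are arbitrary or must be realized in $\mathbb R^m$. For unequal clusters a second threshold appears, which we determine for arbitrary transformed distances. In fixed dimension the two-cluster model obeys a limit law. If the generating partition is optimal with probability tending to $P\in(0,1)$, it survives all metric transformations with probability tending to $P^{\exp((m-1)/4)}$. Finally, for $m,k\ge2$, consistency almost surely fails on large samples from every bounded density with compact connected support.

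**Keywords** Cluster analysis · Dataset consistency · Gaussian mixture · Sharp threshold · *k*-Means algorithm

## 1 Introduction

Kleinberg (2002) formulated his clustering axioms for *distance functions* on a finite set. These are symmetric, vanish on the diagonal and are positive elsewhere. The triangle inequality is not required. We are concerned with the following axiom.

**Property 1** *Given a partition $\Gamma$, call $d'$ a $\Gamma$-transformation of $d$ if $d'\le d$ on pairs inside a cluster and $d'\ge d$ on all other pairs. A clustering function is consistent if, whenever it returns $\Gamma$ for $d$, it returns $\Gamma$ for every such $d'$.*

Kleinberg showed that centroid-based methods lack this property. Kłopotek and Kłopotek (2021) objected that his example needs very unbalanced clusters and unbounded dimension. They gave counterexamples for *k*-means in $\mathbb R^2$ and $\mathbb R^3$, and argued that the line is an exception. (Their argument takes the order of the points to be retained. We do not use it.)

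They also introduced *dataset consistency*, which asks that the axiom hold for one given dataset. Every $\Gamma$-transformation of such a dataset is a test instance with a known answer. Their Theorem 10 guarantees this when the balls enclosing the clusters are several radii apart.

Since their objection concerns which distances are admissible, we distinguish several versions of the notion.

**Definition 1** Let $\Gamma$ partition a finite set $X\subset\mathbb R^m$ into $k$ clusters, and let $d$ be the Euclidean distance. The pair $(X,\Gamma)$ is *$\ast$-consistent* if $\Gamma$ has the least *k*-means cost among partitions into $k$ clusters, under every $\Gamma$-transformation $d'$ of class $\ast$. The classes are:

- K: all distance functions in Kleinberg's sense;
- M: metrics;
- E: Euclidean distances between points of the same space $\mathbb R^m$;
- O: only $d$ itself, so that O-consistency means optimality.

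Clearly K ⇒ M ⇒ E ⇒ O. Ties will not matter: our positive results give a unique optimum, and our negative results give a strictly cheaper partition.

The earlier work supplies individual counterexamples and sufficient conditions. It leaves open how much separation is needed and what happens on ordinary data. We prove the following.

- For $m\ge2$, E-consistency forces a lower bound on the distance between clusters (Theorem 1). Hence, for $k\ge2$, it fails on large samples from any bounded density with compact connected support (Theorem 2).
- For two equally large standard Gaussian clusters, K-, M- and E-consistency share one sharp threshold in every dimension. For unequal clusters we find the threshold for class K, and also for M and E outside one intermediate range of dimensions (Theorem 3).
- For two standard Gaussian clusters in fixed dimension, we find the limiting probabilities of O-, M- and K-consistency, and bound that of E-consistency (Theorem 4).

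Section 2 collects facts about the cost function. Section 3 treats the necessary gap. Section 4 states the Gaussian results, and Section 5 presents the two constructions behind them. Section 6 compares the results with known separation conditions, and Section 7 concludes.

## 2 *k*-Means algorithm

We study ideal *k*-means, which returns a global minimum of

$$Q_d(\Gamma)=\sum_{C\in\Gamma}|C|\,v_d(C),\qquad v_d(C)=\frac1{2|C|^2}\sum_{x,y\in C}d(x,y)^2. \tag{1}$$

Write $\operatorname{avg}$ for the arithmetic mean and $\mu(C)$ for the gravity center of $C$. Put

$$\varphi_d(x,C)=\operatorname{avg}_{y\in C}d(x,y)^2-v_d(C).$$

For Euclidean $d$, formula (1) is the usual sum of squares and $\varphi_d(x,C)=\|x-\mu(C)\|^2$.

In this section $\Gamma=\{A,B\}$ and $n_0=\min(|A|,|B|)$. We denote by $C_x$ the cluster of $x$ and by $\bar C_x$ the other one. *Transferring* $x$ means reassigning it to $\bar C_x$. Part (a) below is classical (Hartigan, 1975).

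**Lemma 1** *Let $d$ be any distance function with values at most $D$.*

*(a) If $|C_x|\ge2$, transferring $x$ changes the cost by*

$$\frac{|\bar C_x|}{|\bar C_x|+1}\varphi_d(x,\bar C_x)-\frac{|C_x|}{|C_x|-1}\varphi_d(x,C_x).$$

*(b) Transferring a set $T$ of $t\le n_0/2$ points changes the cost by at least*

$$\sum_{x\in T}\big(\varphi_d(x,\bar C_x)-\varphi_d(x,C_x)\big)-8t^2D^2/n_0 .$$

*Proof* Let $q(w)=\frac12\sum_{x,y}w_xw_yd(x,y)^2$. Suppose the indicator vector $1_C$ of a cluster becomes $1_C+u$, and its size becomes $s$. Put $w=1_C+u-s1_C/|C|$. Expanding the quadratic form, the new cost of this cluster is

$$\frac{q(s1_C/|C|+w)}s=|C|v_d(C)+\sum_xu_x\varphi_d(x,C)+\frac{q(w)}s .$$

If $u=\pm1_{\{x\}}$, then $q(w)=-\varphi_d(x,C)$, which gives (a). In (b) we have $\sum_x|w_x|\le2t$ and $s\ge n_0/2$. So $|q(w)|/s\le4t^2D^2/n_0$ for each of the two clusters. □

In particular, a partition of Euclidean data is not optimal if some point is strictly closer to another cluster's center than to its own.

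From now on $d$ is Euclidean. Define three *margins* of a point $x$:

$$\begin{aligned}
h_O(x)&=\|x-\mu(\bar C_x)\|^2-\|x-\mu(C_x)\|^2,\\
h_M(x)&=\|x-\mu(\bar C_x)\|^2-\big(\operatorname{avg}_{y\in C_x}\|x-y\|\big)^2,\\
h_K(x)&=\|x-\mu(\bar C_x)\|^2-\operatorname{avg}_{y\in C_x}\|x-y\|^2 .
\end{aligned}$$

They satisfy $h_K\le h_M\le h_O$ and

$$h_K(x)=h_O(x)-v_d(C_x),\qquad h_M(x)=h_K(x)+\operatorname{Var}_{y\in C_x}\|x-y\|. \tag{2}$$

**Lemma 2** *Let $\ast\in\{O,M,K\}$ and $D=\operatorname{diam}X$.*

*(a) If $h_\ast(x)<0$ for some $x$, then $(X,\Gamma)$ is not $\ast$-consistent.*

*(b) Let $\Gamma'$ arise by transferring a set $T$ of $t\le n_0/2$ points. Every $\Gamma$-transformation $d'$ of class $\ast$ satisfies*

$$Q_{d'}(\Gamma')-Q_{d'}(\Gamma)\ge\sum_{x\in T}h_\ast(x)-8t^2D^2/n_0 .$$

*Proof* For class O both claims follow from Lemma 1.

(a) Say $x\in A$; necessarily $|A|\ge2$. For class K, multiply all distances inside $A\setminus\{x\}$ by $\varepsilon$. As $\varepsilon\to0$,

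$$\varphi_{d'}(x,A)\to(1-1/|A|)\operatorname{avg}_{a\in A}\|x-a\|^2,$$

while $\varphi(x,B)$ is unchanged. By Lemma 1(a), transferring $x$ lowers the cost for small $\varepsilon$.

For class M, attach a half-line to $\mathbb R^m$ at $x$ and use the path metric. Leave $B$ in place, and put each $a\in A$ on the half-line at distance $\|a-x\|$ from $x$. The resulting pseudometric $d'$ satisfies the inequalities of Property 1. It leaves $\varphi(x,B)$ unchanged and gives $\varphi_{d'}(x,A)=(\operatorname{avg}_{a\in A}\|x-a\|)^2$. So transferring $x$ lowers the cost. For small $\varepsilon$ the same holds under the metric $(1-\varepsilon)d'+\varepsilon d$.

(b) Let $d''$ equal $d'$ inside the clusters and $d$ between them. Then $d''\le D$, and for every partition $\Gamma'$,

$$Q_{d'}(\Gamma)=Q_{d''}(\Gamma),\qquad Q_{d'}(\Gamma')\ge Q_{d''}(\Gamma'). \tag{3}$$

Since $v_{d''}(\bar C_x)\le v_d(\bar C_x)$, we have $\varphi_{d''}(x,\bar C_x)\ge\|x-\mu(\bar C_x)\|^2$. Also $\varphi_{d''}(x,C_x)\le\operatorname{avg}_{y\in C_x}\|x-y\|^2$.

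If $d'$ is a metric, then $d'(y,z)\ge|d'(x,y)-d'(x,z)|$, so $v_{d'}(C_x)\ge\operatorname{Var}_{y\in C_x}d'(x,y)$. In that case $\varphi_{d''}(x,C_x)\le(\operatorname{avg}_{y\in C_x}\|x-y\|)^2$. Now apply Lemma 1(b) to $d''$. □

## 3 A necessary gap in two or more dimensions

The following bound complements Theorem 10 of Kłopotek and Kłopotek (2021). It applies to every consistent dataset. Here the gap is measured between points rather than between enclosing balls.

**Theorem 1** *Let $m\ge2$, let $(X,\Gamma)$ be E-consistent, and let $A,B$ be distinct clusters. Let $D\ge\operatorname{diam}(A\cup B)$ and $0<r\le D$. Suppose that for each of $A$ and $B$:*

- *the second largest eigenvalue of its covariance matrix is at least $\sigma^2$;*
- *no ball of radius $r$ contains more than a fraction $p$ of its points.*

*Then*

$$g:=\min_{a\in A,\,b\in B}\|a-b\|\ \ge\ \frac{r^2\sigma^2}{6D^3}-rp. \tag{4}$$

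*Proof* Let $x\in A$ and $y\in B$ attain $g$. The function $f(z)=\operatorname{avg}_B\|b-z\|-\operatorname{avg}_A\|a-z\|$ is 2-Lipschitz, so $f(x)\le g$ or $-f(y)\le g$. By symmetry assume the former, and put the origin at $x$.

For $b\in B$ let $\rho(b)=\max(r,\|b\|)\le D$ and $U(b)=b/\rho(b)$. In the span of two leading covariance eigenvectors of $B$, choose a unit vector $\nu$ orthogonal to $\operatorname{avg}_BU$. Put

$$\eta=\frac r{D+r}\le\frac12,\qquad\vartheta(b)=\eta\langle U(b),\nu\rangle .$$

Then $\operatorname{avg}_B\vartheta=0$ and $\operatorname{avg}_B\vartheta^2\ge\eta^2\sigma^2/D^2$.

Identify a plane in $\mathbb R^m$ with $\mathbb C$. Let $\vartheta_0\in[-\eta,\eta]$ be the argument of $\operatorname{avg}_B(D+\rho)e^{i\vartheta}$. Map the two clusters by

$$a'=D-\|a\|,\qquad b'=(D+\rho(b))\,e^{i(\vartheta(b)-\vartheta_0)} .$$

Distances inside $A$ do not grow. Between the clusters,

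$$|b'-a'|\ge|b'|-|a'|=\rho(b)+\|a\|\ge\|b-a\|.$$

Inside $B$, use $\eta(D+\rho)\le\rho$ to get

$$\begin{aligned}
|b_1'-b_2'|^2&\le(\rho_1-\rho_2)^2+\rho_1\rho_2\|U_1-U_2\|^2\\
&=\|b_1-b_2\|^2+(\rho_1-\rho_2)\big[\rho_1(1-\|U_1\|^2)-\rho_2(1-\|U_2\|^2)\big].
\end{aligned}$$

The last term is at most zero, because $\rho_1>\rho_2$ forces $\|U_1\|=1$, and symmetrically. So the inequalities of Property 1 hold on $A\cup B$.

We have $|\vartheta-\vartheta_0|\le2\eta\le1$, and hence $\operatorname{Re}b'\ge(D+r)(1-2\eta^2)\ge D=x'$. The center $\mu(B')$ is real. Using $\cos t\le1-t^2/3$ for $|t|\le1$,

$$|\mu(B')-x'|\le\operatorname{avg}_B\rho-\frac{D+r}3\operatorname{avg}_B(\vartheta-\vartheta_0)^2
\le\operatorname{avg}_B\|b\|+rp-\frac{r^2\sigma^2}{6D^3}.$$

On the other hand, $|\mu(A')-x'|=\operatorname{avg}_A\|a\|\ge\operatorname{avg}_B\|b\|-g$. If (4) fails, then $x'$ is strictly closer to $\mu(B')$ than to $\mu(A')$.

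Some image points may coincide. Shift $A'$ slightly to the left, which makes all between-cluster inequalities strict. Then shrink both clusters by a still smaller amount, which makes the within-cluster inequalities strict, and perturb the points to make them distinct. Finally, translate the remaining clusters far from $A'\cup B'$ and from each other. This is a $\Gamma$-transformation in $\mathbb R^m$ under which $\Gamma$ is not optimal, a contradiction. □

For large samples from a bounded density, the last term of (4) is of order $r^{m+1}$. This is negligible against $r^2$ when $m\ge2$, with the following consequence.

**Theorem 2** *Fix $m\ge2$ and $k\ge2$. Draw points independently from a bounded density on $\mathbb R^m$ with compact connected support. Almost surely, for all large $n$, no partition of the first $n$ points into $k$ clusters is E-consistent.*

*Proof* Only optimal partitions need be considered. Let $D$ be the diameter of the support. The optimal cost per point with $j$ centers converges almost surely to its population value (cf. Pollard, 1981). Indeed, the centers may be confined to the convex hull of the support, where the loss is uniformly Lipschitz.

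The population value is strictly smaller for $k$ centers than for $k-1$, because the support is infinite. Dissolving a cluster of $s$ points costs at most $sD^2$. Hence, for some $c>0$ and all large $n$, every cluster of every optimal partition has at least $cn$ points.

Empirical frequencies converge uniformly over balls and slabs (Vapnik & Chervonenkis, 1971). So there is a constant $c'$ such that each cluster has at most a fraction $c'r^m+o(1)$ in any ball of radius $r$, and at most $c'w+o(1)$ in any slab of half-width $w$. Taking $w=1/(4c')$, each cluster eventually has variance at least $\sigma^2=w^2/2$ in every direction.

Fix $r\le D$ so small that $r^2\sigma^2/(6D^3)>c'r^{m+1}$. By Theorem 1, for large $n$ the clusters of an E-consistent partition are at distance at least some fixed $g_0>0$ from each other. But the sample is eventually $g_0/3$-dense in the support. The closed $g_0/3$-neighborhoods of the clusters would then disconnect the support. □

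## 4 The impact of dimensionality on dataset consistency

Fix rational numbers $\alpha\ge\beta>0$ with $\alpha+\beta=1$. Let $n\to\infty$ through even integers for which $\alpha n$ is an integer. Let $A$ consist of $\alpha n$ points from $\mathcal N(0,I_m)$ and $B$ of $\beta n$ points from $\mathcal N(\Delta e_1,I_m)$, all independent. Put $X=A\cup B$ and $\Gamma=\{A,B\}$. We write *whp* for "with probability tending to one". Define

$$\Delta_1=\sqrt{2\ln n}+\sqrt{2\ln n+m},\qquad
\Delta_2=\sqrt{\kappa m},\qquad\kappa=\frac{\alpha^2+\beta^2}{2\alpha\beta}.$$

**Theorem 3** *Let $m=m(n)\ge1$ be arbitrary and let $c>0$ be fixed.*

*(a) If $\Delta=c\max(\Delta_1,\Delta_2)$ with $c>1$, then whp $(X,\Gamma)$ is K-consistent.*

*(b) If $\Delta=c\Delta_1$ with $c<1$, then whp it is not E-consistent.*

*(c) If $\Delta_2>\Delta_1$ for all $n$ and $\Delta=c\Delta_2$ with $c<1$, then whp it is not K-consistent. If also $m/\ln n\to\infty$, then whp it is not E-consistent.*

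The proof is given in Appendix A.2.

Thus $\max(\Delta_1,\Delta_2)$ is always the sharp threshold for class K. For equal clusters $\kappa=1$ and $\Delta_2<\Delta_1$. Then $\Delta_1$ is the sharp threshold for K, M and E alike, so confining the transformations to $\mathbb R^m$ does not lower it.

For fixed $m$ the dimension disappears from the leading term of $\Delta_1$. It reappears at the finer scale on which the probability of optimality passes from 0 to 1. Let $P_\ast$ be the probability that $(X,\Gamma)$ is $\ast$-consistent.

**Theorem 4** *Let $m$ be fixed and let $n\Pr(\mathcal N(0,1)>\Delta/2)\to\lambda\in(0,\infty)$. Then*

$$P_O\to e^{-\lambda},\qquad P_M\to\exp\big(-\lambda e^{(m-1)/4}\big),\qquad P_K\to\exp\big(-\lambda e^{m/4}\big),$$

*and*

$$\exp\big(-\lambda e^{(m-1)/4}\big)\le\liminf P_E\le\limsup P_E\le\exp(-\lambda\theta_m).$$

*Here $\theta_m$ depends only on $m$. It satisfies $\theta_1=1$, $\theta_m>1$ for $m\ge2$, and $\theta_m/e^{(m-1)/4}\to1$ as $m\to\infty$.*

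The proof is given in Appendix A.3.

This makes the special role of the line precise in the Gaussian model. Suppose $\Gamma$ is optimal. For $m=1$ it survives all metric transformations, including those that reorder points, with conditional probability tending to one. For every $m\ge2$ this fails already for transformations within $\mathbb R^m$, and the limiting chance of survival decays doubly exponentially in $m$.

## 5 Two reasons for inconsistency

### 5.1 One point changes sides

In the planar example of Kłopotek and Kłopotek (2021), a single point switches clusters. The same mechanism produces $\Delta_1$. If a cluster is gathered onto a ray from $x$, with distances to $x$ preserved, its center moves away from $x$. The difficulty is to do this inside $\mathbb R^m$ without shortening any distance to the other cluster.

Let $m\ge2$, let $\nu$ be a unit vector, and let $0<\psi_0\le\pi/2$. Write $v=\|v\|(\nu\cos\psi+\omega\sin\psi)$, where $0\le\psi\le\pi$ and $\omega\perp\nu$ is a unit vector. Define the *fold* with axis $\nu$ and angle $\psi_0$ by $H(0)=0$ and

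$$H(v)=\|v\|(\nu\cos\tilde\psi+\omega\sin\tilde\psi),\qquad\tilde\psi=\min\big(\psi,(2\psi_0-\psi)^+\big).$$

It fixes the vectors with $\psi\le\psi_0$ and sends those with $\psi\ge2\psi_0$ onto the axis.

**Lemma 3** *Let $\Gamma=\{A,B\}$, and let $x\in A$ have pairwise distinct distances to the other points. Then*

$$a\mapsto x-H(x-a)\quad(a\in A),\qquad b\mapsto x+H(b-x)\quad(b\in B)$$

*is a $\Gamma$-transformation of class E. Consequently $(X,\Gamma)$ is not E-consistent if*

$$\|\operatorname{avg}_BH(b-x)\|<\|\operatorname{avg}_AH(x-a)\|. \tag{5}$$

*Proof* Unit vectors with parameters $(\psi,\omega)$ and $(\chi,\omega')$ have inner product

$$\cos(\psi-\chi)-\sin\psi\sin\chi\,(1-\langle\omega,\omega'\rangle).$$

We have $|\tilde\psi-\tilde\chi|\le|\psi-\chi|$. Also $0\le\tilde\psi\le\min(\psi,\pi-\psi)$, so $0\le\sin\tilde\psi\le\sin\psi$. Thus $H$ preserves norms and does not decrease inner products. It follows that both

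$$\|H(v)-H(w)\|\le\|v-w\|\quad\text{and}\quad\|H(v)+H(w)\|\ge\|v+w\|.$$

The first inequality handles pairs inside a cluster. The second, with $v=b-x$ and $w=x-a$, handles the other pairs. Distances to $x$ are preserved, so the points stay distinct. Inequality (5) says that $x$ is now closer to the center of $B$ than to that of $A$. □

The distinctness assumption holds almost surely for all points of a Gaussian sample.

### 5.2 The larger cluster splits

The threshold $\Delta_2$ comes from Kleinberg's own mechanism, in which two parts of the larger cluster are collapsed. We analyze it first for idealized squared distances. For a symmetric array $G$ on $X\times X$, let $Q[G]$ be the cost (1) with $d^2$ replaced by $G$, diagonal included.

For a partition $\Gamma'=\{S_1,S_2\}$ put

$$\alpha_j=\frac{|A\cap S_j|}n,\qquad\beta_j=\frac{|B\cap S_j|}n,\qquad s_j=\alpha_j+\beta_j,\qquad W=\sum_{j=1}^2\frac{\alpha_j\beta_j}{s_j}.$$

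**Lemma 4** *Let $G=2m+\Delta^2$ between $A$ and $B$, and $0\le G\le2m$ inside each of them. Then*

$$Q[G](\Gamma')-Q[G](\Gamma)\ge nW(\Delta^2-\kappa m). \tag{6}$$

*If $\alpha>\beta$, split $A$ into $A_1,A_2$ with $|A_1|=n/2$. Let $G_1$ be such an array that vanishes on $A_1\times A_1$ and $A_2\times A_2$ and equals $2m$ on the other within-cluster pairs. Then (6) is an equality for $G_1$ and $\Gamma'=\{A_1,A_2\cup B\}$, with $W=(\alpha-\beta)\beta$.*

*Proof* A constant array gives all partitions the same cost, so we may subtract $2m$ from $G$. The between-cluster pairs then contribute $nW\Delta^2$ to the left side.

An ordered pair inside $C\in\Gamma$ has a positive coefficient only if it lies inside some $S_j$ with $|S_j|<|C|$. That coefficient is $\frac12(1/|S_j|-1/|C|)$. So the left side is at least $n(W\Delta^2-mN)$, where

$$N=\sum_j\Big[\alpha_j^2\Big(\frac1{s_j}-\frac1\alpha\Big)^++\beta_j^2\Big(\frac1{s_j}-\frac1\beta\Big)^+\Big].$$

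We show that $N\le\kappa W$. Assume $s_1\le s_2$.

If $s_1\ge\beta$, both $s_j$ lie in $[\beta,\alpha]$, and direct calculation gives $N=2\alpha_1\alpha_2/\alpha-W$. We claim $W\ge4\beta\alpha_1\alpha_2$, and may assume $\alpha_1\alpha_2>0$. For fixed $\alpha_1,\alpha_2$, the function $W$ is concave on the segment $\beta_1+\beta_2=\beta$. At the endpoint $\beta_1=0$ it equals $\alpha_2\beta/(1-\alpha_1)\ge4\beta\alpha_1\alpha_2$, and the other endpoint is symmetric. Hence $N\le(\frac1{2\alpha\beta}-1)W=\kappa W$.

If $s_1<\beta$, then $s_2>\alpha$ and only $j=1$ contributes to $N$. For fixed $s_1$, $N$ is convex and $W$ is concave in $\alpha_1\in[0,s_1]$. At both endpoints $N/W=s_1s_2/(\alpha\beta)\le1$. So $N\le W\le\kappa W$.

For $G_1$ and the stated $\Gamma'$, the left side of (6) is exactly $n(W\Delta^2-mN)$. Here $s_1=s_2=\frac12$, $W=(\alpha-\beta)\beta$ and $N=(\alpha^2+\beta^2)(\alpha-\beta)/(2\alpha)=\kappa W$. □

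## 6 Comparison with known separation conditions

Take two equally large clusters with enclosing radius $r$. Theorem 10 of Kłopotek and Kłopotek (2021) requires the centers to be $(4+4\sqrt2)r\approx9.66\,r$ apart. For Gaussian clusters, $r\sim\sqrt{2\ln n}$ in fixed dimension and $r\sim\sqrt m$ when $m/\ln n\to\infty$. By Theorem 3, the required distance can be lowered asymptotically to $2r$ and to $r$, respectively, and no further. In the second case the enclosing balls overlap heavily.

The later variational condition of Kłopotek (2024) covers class K. It requires all between-cluster distances to exceed $\sqrt{2Q_d(\Gamma)}$, which is of order $\sqrt{nm}$ here. The true threshold is of order $\sqrt{m+\ln n}$.

For two equal clusters without any transformation, the threshold for exact recovery of the labels is

$$\Delta^2=4\Big(1+\sqrt{1+2m/(n\ln n)}\Big)\ln n$$

(Ndaoud, 2022; Chen & Yang, 2021). Comparing with $\Delta_1$, consistency needs asymptotically no more separation than recovery exactly when $m=o(\ln n)$.

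## 7 Conclusions

In two or more dimensions, inconsistency of *k*-means needs no specially built example. It occurs on large samples from every bounded density with compact connected support. For two Gaussian clusters, two mechanisms determine the threshold. Kleinberg's splitting dominates only for unequal clusters in dimension at least of order $\ln n$, which supports the objection of Kłopotek and Kłopotek (2021). Otherwise the threshold is set by one point changing sides.

Other responses to the inconsistency change the problem. Hopcroft and Kannan (2012) prescribe equal cluster sizes. Cohen-Addad et al. (2018) weaken the axiom, and Kłopotek and Kłopotek (2022, 2023) replace it by centric and motion consistency. We have kept both the objective and the transformations.

Seemingly helpful changes to data are known to move thresholds in community detection (Moitra et al., 2016). The closest work on Gaussian data that we know is that of Awasthi and Vijayaraghavan (2018). Their adversary moves points toward the component means, and they bound the resulting number of misclassified points. Such moves may shorten between-cluster distances, so they are in general not $\Gamma$-transformations.

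Two questions about our model remain open. For unequal clusters with $m$ of order $\ln n$ and $\Delta_2>\Delta_1$, we locate the M and E thresholds only between $\Delta_1$ and $\Delta_2$. For fixed $m\ge2$, we bound $P_E$ but do not determine its limit.

## Appendix A: Proofs of selected theorems

### A.1 Common estimates

Put $\ell=\sqrt{2\ln n}$ and $\Lambda=\sqrt{\ell^2+m}$. In every case of Theorems 3 and 4, $\Delta/\Lambda$ stays between positive constants. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

Let $\xi_x$ be $x$ minus the mean of its component. We have $\Pr(\|\xi_x\|>\sqrt m+2\ell)\le n^{-4}$. So whp $\operatorname{diam}X\le C_0\Lambda$ for a constant $C_0$. The centers $\mu(A),\mu(B)$ lie within $O(\sqrt{m/n})$ of the component means.

Let $G_0$ equal $2m$ inside the clusters and $2m+\Delta^2$ between them. For $x\ne y$, the variable $\|x-y\|^2$ has mean $G_0(x,y)$ and variance at most $8m+8\Delta^2$. By Markov's inequality,

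$$\operatorname{avg}_{x,y\in X}|d(x,y)^2-G_0(x,y)|=o(\Lambda^2). \tag{7}$$

In particular $v_d(A)$ and $v_d(B)$ equal $m+o(\Lambda^2)$.

Suppose two arrays have entries $O(\Lambda^2)$ and mean absolute difference at most $\varepsilon\Lambda^2$. Their costs on a cluster of size $s$ differ by at most

$$\min\big(O(s\Lambda^2),\ \varepsilon n^2\Lambda^2/s\big)=O(\sqrt\varepsilon\,n\Lambda^2). \tag{8}$$

For a two-cluster partition $\Gamma'$, let $t(\Gamma')$ be the least number of transfers that turn $\Gamma$ into $\Gamma'$.

**Lemma 5** *Fix $\delta\in(0,\beta/2]$ and suppose $\liminf(\Delta^2-\kappa m)/\Lambda^2>0$. Then whp $Q_{d'}(\Gamma')>Q_{d'}(\Gamma)$ for all $\Gamma$-transformations $d'$ and all $\Gamma'$ with $t(\Gamma')>\delta n$.*

*Proof* By (3) we may assume $d'=d$ between the clusters. Let $G=\min(d'^2,2m)$ inside the clusters and $G=G_0$ between them. Then $|G-d'^2|\le|d^2-G_0|$ entrywise. By (6), (7) and (8),

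$$Q_{d'}(\Gamma')-Q_{d'}(\Gamma)\ge nW(\Delta^2-\kappa m)-o(n\Lambda^2),$$

uniformly in $d'$ and $\Gamma'$. Finally,

$$W\ge\tfrac12\sum_j\min(\alpha_j,\beta_j)\ge\tfrac12\min\big(\beta,\,t(\Gamma')/n\big)\ge\delta/2.\qquad□$$

### A.2 Proof of Theorem 3

*Part (a).* The largest absolute first coordinate among the $\xi_x$ is $(1+o(1))\ell$. By (2), uniformly in $x$,

$$h_K(x)\ge\Delta^2-2\Delta\ell-m-o(\Lambda^2).$$

Since $\Delta_1^2=2\Delta_1\ell+m$ and $\Delta\ge c\Delta_1$, this is at least $(1-1/c-o(1))\Delta^2$. By Lemma 2(b), transferring $t\le\delta n$ points raises the cost, under any $\Gamma$-transformation, by at least

$$t\big[(1-1/c-o(1))\Delta^2-8\delta C_0^2\Lambda^2/\beta\big].$$

For a small fixed $\delta$ and $t\ge1$ this is positive. All other partitions are excluded by Lemma 5, because $\Delta^2-\kappa m\ge(1-c^{-2})\Delta^2$.

*Part (b).* It suffices to treat subsequences on which $\ell/\Lambda\to\tau$ and $m/\Lambda^2\to\gamma=1-\tau^2$. Then

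$$(\Delta-\ell)/\Lambda\to u:=c(1+\tau)-\tau,\qquad-\tau<u<1.$$

Let $x$ be the point of $A$ with the largest first coordinate, and put $q=\Delta e_1-x$. The choice of $x$ is independent of the last $m-1$ coordinates of all points. Hence, in probability,

$$\frac{\|x\|^2}{\Lambda^2}\to1,\qquad\frac{\|q\|^2}{\Lambda^2}\to u^2+\gamma,\qquad\frac{\langle x,q\rangle}{\Lambda^2}\to\tau u-\gamma .$$

If $|u|<\tau$, then $h_O(x)=(u^2-\tau^2+o(1))\Lambda^2$, so whp $\Gamma$ is not even optimal.

Otherwise $\tau\le u<1$, so $\gamma>0$ and $m\to\infty$. Use the fold with axis $\nu=q/\|q\|$ and angle given by $\tan^2\psi_0=\gamma/(u^2+\gamma)$. By the same independence,

$$\operatorname{avg}_{z\ne x}\Big(\big|\|\xi_z\|^2-m\big|+|\langle\xi_z,x\rangle|+|\langle\xi_z,q\rangle|\Big)=O(\Lambda).$$

So all three terms are uniformly $o(\Lambda^2)$ outside a set of $o(n)$ points. Call the points outside that set typical. The others contribute $o(\Lambda)$ to the averages in (5), because the diameter is $O(\Lambda)$.

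For typical $b\in B$, the vector $b-x=q+\xi_b$ makes an angle $\psi_0+o(1)$ with $\nu$. Thus $H(b-x)=b-x+o(\Lambda)$, and

$$\|\operatorname{avg}_BH(b-x)\|^2=(u^2+\gamma+o(1))\Lambda^2 .$$

For typical $a\in A$, the vector $x-a$ has squared norm $(1+\gamma+o(1))\Lambda^2$. The cosine of its angle with $\nu$ tends to

$$\frac{\tau u-\gamma}{\sqrt{(1+\gamma)(u^2+\gamma)}}\le\frac{(u^2-\gamma)^+}{u^2+\gamma}\le\frac{u^2}{u^2+2\gamma}=\cos2\psi_0 .$$

So $H(x-a)=\sqrt{1+\gamma}\,\Lambda\nu+o(\Lambda)$, and

$$\|\operatorname{avg}_AH(x-a)\|^2=(1+\gamma+o(1))\Lambda^2 .$$

Since $0\le u<1$, inequality (5) holds whp.

*Part (c).* The assumption $\Delta_2>\Delta_1$ implies $\alpha>\beta$ and $\Lambda^2=O(m)$. Take $A_1,A_2,G_1,\Gamma'$ from Lemma 4, with $A_1$ chosen independently of the coordinates. Then

$$Q[G_1](\Gamma')-Q[G_1](\Gamma)=-(1-c^2)\kappa(\alpha-\beta)\beta\,nm. \tag{9}$$

Multiply the distances inside $A_1$ and inside $A_2$ by $1/n$. By (7) and (8), the resulting costs differ from those of $G_1$ by $o(nm)$. So whp $\Gamma'$ is cheaper than $\Gamma$.

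Now let $m/\ln n\to\infty$. Gaussian tail bounds and a union bound give $d(x,y)^2=G_0(x,y)+o(m)$ uniformly over $x\ne y$. Fix a small $\varepsilon>0$. In an auxiliary space take orthonormal vectors $f_0,f_1,f_2$ and $f_z$ for $z\in X$. Map

$$\begin{aligned}
a&\mapsto(1-\varepsilon)\sqrt m\,\big(\sqrt{1-\varepsilon}\,f_j+\sqrt\varepsilon\,f_a\big)&&(a\in A_j),\\
b&\mapsto(1-\varepsilon)\sqrt m\,f_b+\sqrt{\Delta^2+5\varepsilon m}\;f_0&&(b\in B).
\end{aligned}$$

Squared distances between distinct points of a cluster are positive and at most $2m-2\varepsilon m$. Between the clusters they are at least $2m+\Delta^2+\varepsilon m$. All of them are within $O(\varepsilon m)$ of $G_1$.

By the lemma of Johnson and Lindenstrauss (1984), any $n$ Euclidean points can be mapped into $\mathbb R^m$ with all squared distances multiplied by factors $1+O(\sqrt{\ln n/m})=1+o(1)$. Whp the result is therefore a $\Gamma$-transformation of class E. Its costs differ from those of $G_1$ by $O(\varepsilon nm)+o(nm)$. For small $\varepsilon$, (9) shows that $\Gamma'$ is cheaper. □

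### A.3 Proof of Theorem 4

*Points near the bisector.* Put $R=\Delta/2$, so that $R\sim\ell\sim\Lambda$. Define

$$\zeta(x)=R(R-\xi_{x,1})\quad(x\in A),\qquad\zeta(x)=R(R+\xi_{x,1})\quad(x\in B).$$

Let $y(x)$ consist of the last $m-1$ coordinates of $x$. The $n$ pairs $(\zeta(x),y(x))$ are independent and identically distributed, and $\zeta(x)$ is independent of $y(x)$.

The normal tail estimate gives $n\Pr(\zeta(x)<s)\to\lambda e^s$ for each fixed $s$. Let $Y\sim\mathcal N(0,I_{m-1})$. By dominated convergence, for every bounded measurable $f$,

$$\Pr\big(\zeta(x)\ge f(y(x))\text{ for all }x\big)\to\exp\big(-\lambda\,\mathbb Ee^{f(Y)}\big). \tag{10}$$

Call $x$ *critical* if $\zeta(x)\le m$. There are $O(1)$ critical points, and their values $\zeta(x),y(x)$ are $O(1)$.

*Margins.* The centers are accurate to $O(n^{-1/2})$, the diameter is $O(\ell)$, and both empirical covariance matrices tend to $I_m$. So, uniformly in $x$,

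$$h_O(x)=4\zeta(x)+o(1),\qquad h_K(x)=4\zeta(x)-m+o(1).$$

For critical $x$ and any $z\in C_x$ we have $\|\xi_x\|\ge R/2$ and

$$0\le\|x-z\|-\|\xi_x\|+\frac{\langle\xi_z,\xi_x\rangle}{\|\xi_x\|}\le\frac{\|\xi_z\|^2}{2\|\xi_x\|}.$$

Hence $\operatorname{Var}_{z\in C_x}\|x-z\|=1+o(1)$. Put $L_O=0$, $L_M=m-1$ and $L_K=m$. By (2),

$$h_\ast(x)=4\zeta(x)-L_\ast+o(1)\quad\text{for critical }x. \tag{11}$$

Whp all non-critical points have all three margins at least 1.

*Classes O, M and K.* Fix $\varepsilon\in(0,1)$. The following implications hold outside an event of probability $o(1)$.

If some point has $4\zeta(x)<L_\ast-\varepsilon$, then $\ast$-consistency fails by (11) and Lemma 2(a).

Suppose instead that $4\zeta(x)\ge L_\ast+\varepsilon$ for all $x$. Then $h_\ast\ge\varepsilon/2$ everywhere. The expected number of points with $\zeta(x)<R^2/2$ is at most $ne^{-R^2/8}=n^{3/4+o(1)}$. So all but at most $n^{4/5}$ points have $h_\ast(x)\ge R^2$. Consider any transformation of class $\ast$ and any $\Gamma'\ne\Gamma$, and put $t=t(\Gamma')$.

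- If $t\le2n^{4/5}$, Lemma 2(b) bounds the cost increase below by $t(\varepsilon/2-O(R^2n^{-1/5}))>0$.
- If $2n^{4/5}<t\le\delta n$, it gives $t(R^2/2-8\delta C_0^2\Lambda^2/\beta)$, which is positive for a small fixed $\delta$.
- If $t>\delta n$, Lemma 5 applies.

So $\ast$-consistency holds. Apply (10) with the constant functions $f=(L_\ast\pm\varepsilon)/4$ and let $\varepsilon\to0$. This gives $P_\ast\to\exp(-\lambda e^{L_\ast/4})$.

*Class E.* Since $P_M\le P_E\le P_O$, only the upper bound for $m\ge2$ remains. Let $r=1.1\sqrt{m-1}$. On $\mathbb R^{m-1}$ define $F(0)=0$ and

$$F(w)=\frac w{\|w\|}\min\big(\|w\|,(2r-\|w\|)^+\big).$$

Let $Z\sim\mathcal N(0,I_{m-1})$ be independent of $Y$. Let $V(w)$ be the total variance of $F(w+Z)$, that is, the trace of its covariance matrix. Set

$$\theta_m=\mathbb E\exp\Big(\tfrac14\big(V(0)-V(2Y)\big)^+\Big).$$

Take a critical point $x=(R+o(1),y)\in A$; points of $B$ are symmetric. Put $q=\Delta e_1-x$, and use the fold with axis $q/\|q\|$ and angle $\psi_0=r/R$. The axis tends to $e_1$, and $\|q\|\sim R$.

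For bounded $w=(w_1,w_\perp)$, the vector $q+w$ has norm $\|q\|+w_1+o(1)$. Its angle with the axis is $(\|w_\perp\|+o(1))/R$. Therefore

$$H(q+w)-q=(w_1,F(w_\perp))+o(1)$$

uniformly on bounded sets. Moreover $\|H(q+w)-q\|\le\|w\|$ for all $w$, because $H$ is 1-Lipschitz and fixes $q$. This controls the contribution of large $w$ to first and second moments.

We have $b-x=q+\xi_b$ and $x-a=q+(0,2y)-\xi_a+o(1)$. The law of large numbers applies uniformly for bounded $y$, because $F$ is bounded and Lipschitz. So the folded clusters $B$ and $A$ have total variances $1+V(0)+o(1)$ and $1+V(2y)+o(1)$, respectively. Before folding, both were $m+o(1)$. Since $H$ preserves norms,

$$\|\operatorname{avg}_BH(b-x)\|^2-\|\operatorname{avg}_AH(x-a)\|^2=4\zeta(x)-V(0)+V(2y)+o(1).$$

Now suppose some point satisfies

$$4\zeta(x)<\big(V(0)-V(2y(x))\big)^+-\varepsilon .$$

It is critical, because $V(0)\le m-1$. Outside an event of probability $o(1)$, E-consistency then fails. This follows from Lemma 3 if $V(0)>V(2y(x))$, and from $h_O(x)<0$ otherwise. Using (10) and letting $\varepsilon\to0$ gives $\limsup P_E\le e^{-\lambda\theta_m}$.

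*The constants $\theta_m$.* We have $V(0)>0$, and $V(w)\to0$ as $\|w\|\to\infty$. Hence $\theta_m>1$. Also $\theta_m\le e^{(m-1)/4}$.

Let $m\to\infty$. Since $F$ is odd and $r^2=1.21(m-1)$, chi-square tail bounds give

$$V(0)\ge\mathbb E\big[\|Z\|^2\,1_{\|Z\|\le r}\big]=m-1-o(1).$$

The vector $2Y+Z$ has law $\mathcal N(0,5I_{m-1})$, while $(2r)^2=4.84(m-1)$. So

$$\mathbb EV(2Y)\le r^2\Pr(\|2Y+Z\|<2r)=o(1).$$

Jensen's inequality now yields $\theta_m\ge\exp\big((m-1)/4-o(1)\big)$. □
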